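# Lot Sizing with Non-increasing Minimum Order Quantity: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Klabjan proved that single item lot sizing with constant capacity, non-increasing minimum order quantities, and non-increasing linear costs can be solved in $O(T^7)$ steps over $T$ periods. We give a self-contained proof that consists of two short exchange arguments and one shortest path computation, and it yields $O(T^5)$ steps. A separate refinement reduces the bound to $O(T^2)$. When the unit costs are non-negative, the refinement also allows non-decreasing capacities and non-negative, non-increasing fixed costs.

## 1 Introduction

In single item lot sizing, one decides how much of an item to produce in each period so that known demands are met on time at the least cost. A minimum order quantity (MOQ) forbids small lots: a period either stays idle or produces at least a prescribed amount.

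Let $d_1,\dots,d_T\ge 0$ be the demands, and let $l_t$ and $u_t$, with $0\le l_t\le u_t$, be the MOQ and the capacity of period $t$. For a production plan $x$, we write $X_t=x_1+\dots+x_t$ and $D_t=d_1+\dots+d_t$, with $X_0=D_0=0$. The inventory is $I_t=X_t-D_t$, and it may be positive at the end of the horizon. In the notation of [1], the feasibility set is

$$S(l_t,u_t)=\left\{x\in\mathbb R^T:\ X_t\ge D_t,\ \ x_t\in\{0\}\cup[l_t,u_t],\ \ t=1,\dots,T\right\},$$

and $S(l_t,u)$ denotes the case of constant capacity. A step is an arithmetic operation or a comparison.

The main theorem of Park and Klabjan [1, Theorem 1] gives an $O(T^7)$ algorithm for minimizing $\sum_t p_tx_t$ over $S(l_t,u)$ when $p_t$ and $l_t$ are non-increasing. We prove this bound, under the same assumptions, with a different algorithm.

The proof in [1] is the only earlier one that we know. It splits a plan into production sequences, following Florian and Klein [2], and guesses four parameters for each sequence. For each guess, it modifies the demand in four stages and runs a greedy algorithm, whose optimality is established by a case analysis. Positive ending inventory is treated separately. Our proof needs no parameter guessing, staged demand modification, greedy optimality argument, or separate ending case. Its main observation is that the relevant ways of producing only minimum lots form a *chain under inclusion*, and that this chain grows by at most one member per period.

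Two lines of earlier work are relevant:

1. polynomial algorithms for capacitated lot sizing with MOQ or with monotone data, and
2. dynamic programs over cumulative production levels.

In the first line, Okhrin and Richter [3] and Hellion *et al* [4] treat constant MOQ and capacity. Chung and Lin [5] treat non-decreasing capacities without MOQ. Table 1 compares these results with ours.

| Reference | MOQ | Capacity | Costs | Steps |
|---|---|---|---|---|
| Chung and Lin [5] | none | non-decreasing | non-increasing unit and fixed | $O(T^2)$ |
| Okhrin and Richter [3] | constant | constant | constant holding | $O(T^3)$ |
| Hellion *et al* [4] | constant | constant | concave | $O(T^6)$ |
| Park and Klabjan [1] | non-increasing | constant | non-increasing linear | $O(T^7)$ |
| Section 2 | non-increasing | constant | non-increasing linear | $O(T^5)$ |
| Section 3 | non-increasing | non-decreasing | non-negative, non-increasing unit and fixed | $O(T^2)$ |

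Table 1: Polynomial cases with capacities

In the second line, Kırca [6] generated cumulative production levels forward and backward from periods with zero inventory, and ran a dynamic program over them. Mehiri *et al* [7] extended this to time-dependent MOQ. Their levels involve all subset sums of the production bounds, so there can be exponentially many even when the bounds are monotone. They obtain polynomial algorithms by assuming additive structure in the bounds.

We take the shortest path framework from [6, 7]. From [1] we take the most delayed optimal solution and the idea of moving a whole lot to a later idle period. Our Lemma 1 is a form of Lemmas 1, 2, and 6 of [1], and we prove it again. No result from these papers is assumed.

Our contributions are the following.

1. We show that one chain of sets can replace the subset sums of non-increasing MOQs. This gives a short proof of the theorem of Park and Klabjan, with $O(T^5)$ steps.
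2. We show that two members of each chain suffice. This gives $O(T^2)$ steps for the same problem, and for the more general one in the last row of Table 1.

Section 2 contains the entire proof of the main theorem. Section 3 presents the refinement, whose lemmas are proved in Appendix A.

## 2 Polynomial Case

In this section we minimize $\sum_t p_tx_t$ over $S(l_t,u)$ under the following assumptions.

> **Non-increasing cost** $\quad p_1\ge p_2\ge\dots\ge p_T$
>
> **Non-increasing lower bound** $\quad u\ge l_1\ge l_2\ge\dots\ge l_T\ge0$

The problem is feasible exactly when $D_t\le tu$ for all $t$, and we suppose that it is. We may also suppose that $p_T\ge0$. Indeed, if $p_T<0$, then every optimal solution has $x_T=u$. We fix this value, replace $D_{T-1}$ by $\max\{D_{T-1},D_T-u\}$, delete period $T$, and repeat.

The set of optimal solutions is compact, so we can make the following choice.

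> **Delayed optimal solution** $\quad x^*$ is the lexicographically smallest optimal solution

We write $X^*$ and $I^*$ for its cumulative production and inventory. A period $t\ge0$ with $I^*_t=0$ is a *regeneration point*. We write $(a,t]$ for $\{a+1,\dots,t\}$.

*Postponing* $\delta>0$ units from period $i$ to a later period $j$ lowers the inventories of periods $i,\dots,j-1$ by $\delta$ and leaves the others unchanged. *Discarding* $\delta$ units in period $i$ lowers the inventories of periods $i,\dots,T$ by $\delta$. Neither operation increases the cost, and both make the plan lexicographically smaller. Hence

$$\text{postponing or discarding production of }x^*\text{ never gives a feasible plan.}\tag{1}$$

Our aim is to list $O(T^2)$ candidates for each $X^*_t$. There are two cases, according to whether some lot since the last regeneration point exceeds its MOQ.

### 2.1 Case: Some lot exceeds its MOQ

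**Lemma 1.** Suppose that $i\le t$, $x^*_i>l_i$, and $I^*_i,\dots,I^*_t>0$. Then there is a regeneration point $b>t$ such that $x^*_j\in\{0,u\}$ for all $j\in(t,b]$.

*Proof.* There is a regeneration point after $t$, since otherwise we could discard a small amount in period $i$. Let $b$ be the first one, so that $I^*_i,\dots,I^*_{b-1}>0$. If $0<x^*_j<u$ for some $j\in(t,b]$, then we could postpone a small amount from $i$ to $j$, contrary to (1). $\square$

In this case, therefore, $X^*_t=D_b-mu$ for an integer $m$ with $0\le m\le T$.

### 2.2 Case: No lot exceeds its MOQ

Fix $a\in\{0,\dots,T\}$. For a set $M$ of periods after $a$, let $l(M)=\sum_{i\in M}l_i$, and call $D_a+l(M)$ the *level* of $M$. This is the cumulative production obtained by starting with zero inventory at $a$ and producing a minimum lot in each period of $M$.

Algorithm 1 builds a family $\mathcal C_{a,t}$ of subsets of $(a,t]$. Every set may be continued by a lot, but only the smallest set may be continued by an idle period.

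> **Algorithm 1** CHAIN$(a)$
>
> Set $\mathcal C_{a,a}:=\{\emptyset\}$. For $t=a+1,\dots,T$:
>
> **Step 1** Let $\mathcal C_{a,t}$ consist of the smallest set of $\mathcal C_{a,t-1}$ and the sets $M\cup\{t\}$ for all $M\in\mathcal C_{a,t-1}$.
>
> **Step 2** Delete from $\mathcal C_{a,t}$ the sets whose level is less than $D_t$.
>
> If a family is empty, so are all later ones.

By induction, $\mathcal C_{a,t}$ is a chain under inclusion with at most $t-a+1$ members. In particular, its smallest set is well defined. Each $M\in\mathcal C_{a,t}$ descends from the set $M\cap(a,k]\in\mathcal C_{a,k}$, so

$$D_a+l\big(M\cap(a,k]\big)\ge D_k\qquad\text{for all }k\in(a,t].\tag{2}$$

**Lemma 2.** Suppose that $a\le t$ is a regeneration point and $x^*_i\in\{0,l_i\}$ for all $i\in(a,t]$. Then $P_t=\{i\in(a,t]:x^*_i>0\}$ belongs to $\mathcal C_{a,t}$, and its level is $X^*_t$.

*Proof.* The level of $P_t$ is $X^*_t\ge D_t$, so Step 2 never deletes it. We show by induction on $t$ that it is generated, starting from $P_a=\emptyset$. Suppose that $P_{t-1}\in\mathcal C_{a,t-1}$. If $x^*_t>0$, then Step 1 generates $P_t=P_{t-1}\cup\{t\}$.

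If $x^*_t=0$, then $P_t=P_{t-1}$, and it suffices to show that $P_{t-1}$ is the smallest set $M$ of $\mathcal C_{a,t-1}$. Otherwise $M\subsetneq P_{t-1}$, and we pick $i\in P_{t-1}\setminus M$. By (2),

$$X^*_k-l_i\ \ge\ D_a+l\big(M\cap(a,k]\big)\ \ge\ D_k\qquad\text{for }k=i,\dots,t-1.$$

Since also $l_t\le l_i\le u$, we can postpone the whole lot $x^*_i=l_i$ to the idle period $t$. This contradicts (1). $\square$

**Example.** Let $d=(0,0,12,2)$, $l=(8,7,7,6)$, $u=12$, and $p_t=1$ for all $t$. CHAIN$(0)$ gives the following families.

| $t$ | $D_t$ | $\mathcal C_{0,t}$ | Levels |
|---|---|---|---|
| 1 | 0 | $\emptyset,\ \{1\}$ | 0, 8 |
| 2 | 0 | $\emptyset,\ \{2\},\ \{1,2\}$ | 0, 7, 15 |
| 3 | 12 | $\{2,3\},\ \{1,2,3\}$ | 14, 22 |
| 4 | 14 | $\{2,3\},\ \{2,3,4\},\ \{1,2,3,4\}$ | 14, 20, 28 |

The optimal solution $x^*=(0,7,7,0)$ costs 14 and passes through the sets $\emptyset,\{2\},\{2,3\},\{2,3\}$. It starts producing before any demand is due. A plan that waits until period 3 costs at least 18. $\square$

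### 2.3 Summary of Overall Algorithm

The two cases supply the nodes of a shortest path problem.

> **Algorithm 2** LEVELS
>
> **Step 1** Let $V_0=\{0\}$. For $t\ge1$, let $V_t$ consist of those of the following numbers that are at least $D_t$:
> - the levels of the sets in $\mathcal C_{a,t}$, for $0\le a\le t$;
> - the numbers $D_b-mu$, for $t<b\le T$ and $m=0,\dots,T$.
>
> **Step 2** Create a node $(t,w)$ for each $t$ and each $w\in V_t$. Whenever $w-v\in\{0\}\cup[l_t,u]$, add an arc of cost $p_t(w-v)$ from $(t-1,v)$ to $(t,w)$.
>
> **Step 3** Find a shortest path from $(0,0)$ to a node of period $T$, and return its increments $w-v$ as the production plan.

**Theorem 1.** The lot sizing problem over $S(l_t,u)$ with non-increasing linear costs and non-increasing MOQ can be solved in $O(T^5)$ steps, and hence in $O(T^7)$ steps.

*Proof.* Every path from $(0,0)$ to period $T$ gives a feasible plan of the same cost. Thus Algorithm 2 is correct if $x^*$ gives such a path, that is, if $X^*_t\in V_t$ for every $t$. Let $a$ be the last regeneration point with $a\le t$. If $x^*_i>l_i$ for some $i\in(a,t]$, then $X^*_t\in V_t$ by Lemma 1. Otherwise $X^*_t\in V_t$ by Lemma 2.

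Storing each chain as the ordered list of its levels, we compute all the sets $V_t$ in $O(T^3)$ steps. Since $|V_t|=O(T^2)$, the network has $O(T^5)$ arcs. It is acyclic, so a shortest path is found in $O(T^5)$ steps. $\square$

## 3 Quadratic Algorithm

This section is not needed for Theorem 1. We reduce the number of levels to $O(T)$ per period, and we do so for the more general set $S(l_t,u_t)$. Period $t$ now also incurs a fixed cost $f_t$ if $x_t>0$.

> **Non-increasing costs** $\quad p_1\ge\dots\ge p_T\ge0$ and $f_1\ge\dots\ge f_T\ge0$
>
> **Nested bounds** $\quad 0\le l_T\le\dots\le l_1\le u_1\le\dots\le u_T$

We suppose that the problem is feasible, that is, $D_t\le u_1+\dots+u_t$ for all $t$. As in [1], we replace $D_{t-1}$ by $\max\{D_{t-1},D_t-u_t\}$ for $t=T,\dots,2$. This preserves the feasibility set and gives $0\le d_t\le u_t$ for all $t$. Inventories refer to these new demands.

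The cost is lower semicontinuous, so the lexicographically smallest optimal solution $x^*$ still exists. Property (1) remains valid for discarding, for postponing to periods that already produce, and for postponing a whole lot to an idle period. These are the only moves that we use. A lot that is allowed in one period is allowed in every later period. Hence Lemma 2 holds with the same proof, and so does Lemma 1, with the conclusion $x^*_j\in\{0,u_j\}$.

### 3.1 Fewer Levels

In the case of Lemma 1, one level for each $b$ is enough. We obtain it by a backward rule of the kind used for full lots in [1, 5]. Let $B_{b,b}=D_b$, and for $j=b,\dots,1$ let

$$B_{b,j-1}=\begin{cases}B_{b,j}-u_j&\text{if }B_{b,j}-u_j\ge D_{j-1},\\ B_{b,j}&\text{otherwise.}\end{cases}$$

Note that $B_{b,t}\ge D_t$ for all $t\le b$.

**Lemma 3.** If $b\ge t$ is a regeneration point and $x^*_j\in\{0,u_j\}$ for all $j\in(t,b]$, then $X^*_t=B_{b,t}$.

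In the case of Lemma 2, two levels for each $a$ are enough, because of the following bound on the inventory.

**Lemma 4.** If $x^*_t>0$, then $I^*_t<2x^*_t$.

**Lemma 5.** Lemma 2 remains true if, after each execution of Step 2 of Algorithm 1, only the two smallest sets of $\mathcal C_{a,t}$ are kept.

### 3.2 Summary of Overall Algorithm

Let $V_0=\{0\}$. For $t\ge1$, let $V_t$ consist of the levels of the shortened chains $\mathcal C_{a,t}$ for $a\le t$, together with the numbers $B_{b,t}$ for $b\ge t$. It remains to process each period in linear time. We use two standard devices: a linear scan over sorted levels, as in [7], and merging instead of sorting, as in [8].

**Theorem 2.** The lot sizing problem over $S(l_t,u_t)$ with non-increasing MOQ, non-decreasing capacities, and non-negative, non-increasing unit and fixed costs can be solved in $O(T^2)$ steps. The problem of Theorem 1, with unit costs of any sign, can also be solved in $O(T^2)$ steps.

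*Proof.* The two cases in the proof of Theorem 1, with Lemmas 3 and 5, show that $X^*_t\in V_t$ for every $t$. So it again suffices to find a shortest path in the network of Algorithm 2, now with capacities $u_t$ and with $f_t$ added to each arc of positive production. We have $|V_t|=O(T)$, and all the levels are computed in $O(T^2)$ steps.

Apart from $D_t$, each chain level of period $t$ comes from one of period $t-1$ by adding $0$ or $l_t$. Given the sorted chain levels of period $t-1$, labelled by $a$, we therefore sort those of period $t$ by merging two sorted lists and inserting $D_t$. The numbers $B_{b,t}$ are sorted in the same way, going backward with the shifts $0$ and $-u_{t+1}$. One more merge gives $V_t$ in sorted order, in $O(T)$ steps per period.

Let $G_t(w)$ be the length of a shortest path to $(t,w)$, with $G_t(w)=\infty$ if there is none. Then $G_0(0)=0$ and, for $w\in V_t$,

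$$G_t(w)=\min\Big\{G_{t-1}(w),\ \ f_t+p_tw+\min_{\substack{v\in V_{t-1}\\ w-u_t\le v\le w-l_t}}\big(G_{t-1}(v)-p_tv\big)\Big\}.$$

If $l_t=0$, the inner minimum includes $v=w$, which is harmless because $f_t\ge0$.

As $w$ increases, both ends of the range of $v$ move to the right. We keep a queue of those $v$ in the range whose value $G_{t-1}(v)-p_tv$ is smaller than that of every later element of the range. The front of the queue attains the inner minimum, and each $v$ enters and leaves at most once. Thus each period takes $O(T)$ steps, and an optimal plan is recovered from the stored minimizers.

For the last statement, we remove the periods of negative cost in $O(T)$ steps as in Section 2, and take $u_t=u$ and $f_t=0$. $\square$

## 4 Conclusions

With non-increasing linear costs, non-increasing MOQ, and constant capacity, each cumulative production value of the delayed optimal solution is found in one of two ways. It is reached backward from a regeneration point by full lots, or forward from a regeneration point along a single chain of sets of minimum lots. This proves the theorem of Park and Klabjan, and keeping two members of each chain gives a quadratic algorithm.

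Lemma 2 moves a whole lot to a later period, so it depends on the ordering of both the costs and the MOQs. Our argument does not address the problems obtained by dropping either ordering.

## References

[1] Y. W. Park, D. Klabjan, Lot sizing with minimum order quantity, Discrete Applied Mathematics 181 (2015) 235–254. Numbering refers to the manuscript revised June 9, 2014.

[2] M. Florian, M. Klein, Deterministic production planning with concave costs and capacity constraints, Management Science 18 (1971) 12–20.

[3] I. Okhrin, K. Richter, An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities, European Journal of Operational Research 211 (2011) 507–514.

[4] B. Hellion, F. Mangione, B. Penz, A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs, European Journal of Operational Research 222 (2012) 10–16. Table 1 gives the corrected bound, as reported in [7].

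[5] C.-S. Chung, C.-H. M. Lin, An $O(T^2)$ algorithm for the NI/G/NI/ND capacitated lot size problem, Management Science 34 (1988) 420–426.

[6] Ö. Kırca, An efficient algorithm for the capacitated single item dynamic lot size problem, European Journal of Operational Research 45 (1990) 15–24.

[7] E.-M. Mehiri, N. Absi, E. Suzanne, Grid theory and polynomiality in dynamic lot-sizing, arXiv:2610.03559 (2026).

[8] K. Papadopoulos, Monge matrix searching for lot sizing with piecewise-concave production costs, arXiv:2610.03277 (2026).

## APPENDIX

## A Proof of Lemmas

### Proof of Lemma 3

We have $X^*_b=B_{b,b}$. Suppose that $X^*_j=B_{b,j}$ for some $j\in(t,b]$. We show that $X^*_{j-1}=B_{b,j-1}$.

1. If $X^*_j-u_j<D_{j-1}$, then feasibility excludes $x^*_j=u_j$. Hence $x^*_j=0$, as required.

2. If $X^*_j-u_j\ge D_{j-1}$, we need $x^*_j=u_j$. Suppose instead that $x^*_j=0<u_j$. Then $X^*_j\ge u_j>0$, so there is a last period $i<j$ with positive production. For $k=i,\dots,j-1$,
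$$X^*_k-x^*_i=X^*_j-x^*_i\ge X^*_j-u_j\ge D_{j-1}\ge D_k.$$
We can therefore postpone the whole lot of period $i$ to period $j$, contrary to (1). $\square$

### Proof of Lemma 4

Suppose that $I^*_t\ge2x^*_t>0$. Let $j$ be the first idle period after $t$, or $j=T+1$ if there is none. Let $\sigma=\sum_{t<k<j}(u_k-x^*_k)$ be the unused capacity between $t$ and $j$.

1. Case: $\sigma\le x^*_t$.

   Since no demand exceeds the capacity of its period, $I^*_k\ge I^*_t-\sigma\ge x^*_t$ for $k=t,\dots,j-1$. Hence we can postpone the whole lot of period $t$ to period $j$, or discard it if $j=T+1$.

2. Case: $\sigma>x^*_t$.

   We postpone the whole lot of period $t$ to periods $t+1,t+2,\dots$, filling each to capacity before using the next. The last unit is placed in some period $h<j$, so no new period starts producing. The new inventory of period $t$ is $I^*_t-x^*_t\ge0$. The inventory does not decrease in periods $t+1,\dots,h-1$, which produce at capacity, and it is unchanged from period $h$ on. The new plan is thus feasible.

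Both cases contradict (1). $\square$

### Proof of Lemma 5

The shortened families are still chains that satisfy (2). Hence, if $P_{t-1}\in\mathcal C_{a,t-1}$, the proof of Lemma 2 shows that $P_t$ is present after Step 2. It also shows that $P_t$ is the smallest set when $x^*_t=0$.

Now let $x^*_t=l_t>0$, and suppose that two smaller sets are also present after Step 2. Let $M$ be the smaller of the two. Then $P_t\setminus M$ contains at least two periods, each with MOQ at least $l_t$. Therefore

$$X^*_t\ge D_a+l(M)+2l_t\ge D_t+2x^*_t,$$

which contradicts Lemma 4. So $P_t$ is one of the two smallest sets, and it is kept. $\square$
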